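# Beyond Submodular Goal Functions: Approximation Guarantees for Evaluating Read-Once Formulas of Unbounded Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to evaluate a known Boolean formula at minimum expected cost when its variables are independent and each must be bought before it is seen. For read-once formulas of depth three or more, the best published general approximation ratio that we know of is the trivial factor $n$. For every fixed $\varepsilon>0$, we give a randomized polynomial-time policy that never errs and has ratio $O(n^{\varepsilon})$ on read-once formulas of depth $o(\log n/\log\log n)$, and ratio $O(n^{1/2+\varepsilon})$ at every depth. The second bound holds for all monotone functions computed by trees of bounded width. Without monotonicity we obtain $O(n^{2/3+\varepsilon})$. For the budgeted problem on monotone functions of bounded width, a factor $O(n^\varepsilon)$ suffices at every depth, for most biases of the input. The analysis follows the idea behind the adaptive submodularity ratio: it bounds the gain of a whole policy by single-step gains weighted by selection probabilities.

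## 1. Introduction

A classifier often has to pay for the attributes it reads. In *stochastic Boolean function evaluation*, we know a function $F$, the cost of each variable, and the probability that each variable is true. We test variables one at a time until the value of $F$ is certain, and we wish to minimize the expected cost. The problem appears in learning with attribute costs (Kaplan et al., 2005) and in sequential diagnosis (Ünlüyurt, 2025).

Read-once formulas, also called AND–OR trees, are a long-standing open case. Depth two can be solved exactly (Boros & Ünlüyurt, 2000; Greiner et al., 2006). Beyond it, the general guarantee in the literature is the factor $n$ obtained by testing in order of increasing cost.

The usual tool for such problems is adaptive submodularity (Golovin & Krause, 2011). One builds a submodular goal function that reaches its maximum exactly when $F$ is determined, and then runs the greedy policy. Deshpande et al. (2014) proved that this approach cannot give a sublinear bound even for read-once DNF formulas.

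Fujii & Sakaue (2019) observed that a greedy analysis needs less than diminishing returns. Their *adaptive submodularity ratio* is the largest $\gamma$ for which

$$\gamma\,\Delta(\pi\mid\psi)\le\sum_i \Pr(i\in E(\pi)\mid\psi)\,\Delta(i\mid\psi) \tag{1}$$

holds over the relevant policies $\pi$ and observations $\psi$. Here $\Delta$ is the expected gain and $E(\pi)$ is the set selected by $\pi$. The right side is linear in the selection probabilities, and so is the expected cost. Hence, if no single test is worth its price, no policy is.

We use an inequality of this form to predict the cost of our own algorithm. We split the formula into parts, and greedily test variables that help to predict how costly a recursive search of each part would be. When the greedy policy stops, no cheap policy can predict these costs much better. We then search only the parts that look cheapest.

**Table 1.** Approximation ratios for expected cost, with arbitrary costs and product distributions.

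| Class | Ratio | Result |
|---|---|---|
| Read-once, depth $h$ | $O(n^\varepsilon(C\log n)^{6h})$ | Theorem 6 |
| Read-once, depth $o(\log n/\log\log n)$ | $O(n^\varepsilon)$ | Theorem 6 |
| Monotone, bounded width (includes all read-once formulas) | $O(n^{1/2+\varepsilon})$ | Theorem 4 |
| Any function of bounded width | $O(n^{2/3+\varepsilon})$ | Theorem 4 |

**Our Contribution.**

- We give a search algorithm that competes, within a factor $O(n^\varepsilon/\delta^2)$, with every policy that reads a $\delta$-thinned copy of the input.
- We bound the effect of thinning on optimal policies, which gives the ratios in Table 1. The exponent of the running time does not depend on the depth.
- For monotone functions of bounded width and most biases, we nearly match the best success probability at budget $B$ while spending $O(n^\varepsilon B)$.

Hellerstein et al. (2022) ask whether a constant or logarithmic ratio is possible for read-once formulas. We do not answer that stronger question.

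**Organization.** Section 2 fixes notation. Section 3 states the ratio inequality, Section 4 gives the search algorithm, and Section 5 turns it into an evaluation policy. Sections 6 and 7 contain the applications, and Section 8 discusses related work. Omitted proofs are in the appendices.

## 2. Preliminaries

**Stochastic Evaluation.** The input $x\in\{0,1\}^n$ has independent coordinates with $\Pr(x_i=1)=p_i\in(0,1)$. Testing variable $i$ costs $c_i>0$. We assume $n\ge3$. A policy $\pi$ is a decision tree, possibly randomized. It tests a random set $E(\pi)$ and has expected cost

$$c(\pi)=\sum_i c_i\Pr(i\in E(\pi)).$$

A partial assignment in $\{0,1,*\}^n$ is a *$b$-certificate* if $F=b$ on all its completions. An evaluation policy must always find a certificate, and $\mathrm{OPT}$ is the least expected cost of such a policy.

A policy runs in polynomial time if it computes each test in polynomial time, given coins of specified biases. Our procedures sometimes repeat a test. We charge every repetition, which can only overstate their cost.

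**Formulas of Bounded Width.** A formula of *width* $w$ is a binary tree in which each variable labels one leaf. Each node takes values in a set of size at most $w$. Each inner node applies an arbitrary gate to its two children, and the root is Boolean. We treat $w$ as a constant.

Read-once AND–OR formulas have width two, and they are monotone after negated variables are renamed. Their *depth* is measured with unbounded fan-in. Other examples of bounded width are read-once formulas with arbitrary gates of bounded fan-in, and ordered decision diagrams of bounded width. Dynamic programming over a tree decomposition also puts $s$–$t$ connectivity in graphs of bounded treewidth in this form.

**Certificate Formulas.** Order $\{0,1,*\}$ by placing $*$ below both $0$ and $1$. A *certificate formula* $C$ is a binary tree whose nodes take values in posets of size at most a constant $W$. Its leaves are constants or distinct variables in $\{0,1,*\}$, and its gates are monotone. It outputs $1$ when the root value lies in a specified upward-closed set.

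The $b$-certificates of a formula of width $w$ are recognized by a certificate formula with $W\le2^w$. Each node computes the set of values it can still take, and these sets are ordered by reverse inclusion. The computation is exact because sibling subtrees have disjoint variables.

We write $y|_S$ for the vector equal to $y$ on $S$ and to $*$ elsewhere.

**Thinning.** Our algorithm deliberately discards some of what it sees.

**Definition 1 (Thinning chain).** A *thinning chain with gap $\delta$* is a random sequence $y^0,\dots,y^L\in\{0,1,*\}^n$ with the following properties.

1. The sequences $(y_i^0,\dots,y_i^L)$ are independent Markov chains.
2. The value $y_i^0\in\{x_i,*\}$ is a function of $x_i$, and $y_i^l\in\{y_i^{l-1},*\}$.
3. Every function $u$ satisfies $\operatorname{Var}\mathbb E[u(y_i^{l-1})\mid y_i^l]\le(1-\delta)\operatorname{Var}u(y_i^{l-1})$.

The chain of a variable is generated when that variable is first tested. We use two examples.

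The *erasure chain* starts at $y^0=x$. Each step replaces each coordinate by $*$ with probability $\delta$. Property 3 would be an equality if the erasure coin were also revealed, and hiding that coin only reduces the left side.

The *odds chain for $b$* starts with $y_i^0=b$ if $x_i=b$, and $y_i^0=*$ otherwise. Each step erases with the probability that multiplies the odds of $b$ by $1-\delta$. If $P'\le P$ are the probabilities of $b$ at consecutive levels, the squared correlation between the levels is

$$\frac{P'(1-P)}{P(1-P')}=1-\delta.$$

This gives Property 3.

## 3. A Ratio Inequality for Smooth Functions

Fix a level $l\ge1$ and write $y=y^l$. Call $G$ *smooth* if $G(y)=\mathbb E[g(y^{l-1})\mid y]$ for some $g$ with values in $[0,1]$. A partial realization $\psi$ records some coordinates of $y$. For an unobserved variable $i$, let $\operatorname{Var}_i$ denote variance over $y_i$ with the other coordinates fixed. Define

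$$\mu(\psi)=\mathbb E[G\mid\psi],\qquad \Delta(i\mid\psi)=\mathbb E[\operatorname{Var}_iG\mid\psi],\qquad I(\psi)=\sum_{i\notin\operatorname{dom}\psi}\Delta(i\mid\psi).$$

Observing $y_i$ leaves every other term of $I$ unchanged in expectation. Thus $\Delta(i\mid\psi)$ is the expected marginal gain for the objective $-I$. This objective need not be adaptive submodular, since observing one input of an AND gate can raise the influence of the other. It does satisfy the following variant of (1), in which a policy's gain is the variance that it explains.

**Theorem 1.** *Let $G$ be smooth, and let $\pi$ be a deterministic policy reading $y$, with observations $\Psi_\pi$. For every $\psi$ and every integer $k\ge1$,*

$$\operatorname{Var}\big(\mathbb E[G\mid\psi,\Psi_\pi]\,\big|\,\psi\big)\le 2k\sum_{i\notin\operatorname{dom}\psi}\Pr(i\in E(\pi)\mid\psi)\,\Delta(i\mid\psi)+2(1-\delta)^k\mu(\psi).$$

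The proof applies an argument of Schramm & Steif (2010) to each degree. We also need to know that a greedy policy soon runs out of useful tests, even when gains are measured relative to the current mean. From now on, put

$$\eta=n^{-2},\qquad k=\lceil10\delta^{-1}\ln n\rceil.$$

**Lemma 1.** *Let any randomized policy observe distinct coordinates $i_1,i_2,\dots$ of $y$, producing partial realizations $\psi_0=\emptyset,\psi_1,\dots$. With probability at least $1-\eta$,*

$$\sum_j\frac{\Delta(i_j\mid\psi_{j-1})}{\mu(\psi_{j-1})+\eta}\le k.$$

Both proofs are in Appendix A.

## 4. Recursive Greedy Algorithm

In this section all costs lie in $[1/n,1]$. Fix a constant $L$ and a thinning chain. Put $s=\lceil n^{1/L}\rceil$ and $R=W^2$.

**Lemma 2.** *Let $C$ be a certificate formula with at most $s^l$ variables, where $l\ge1$. In polynomial time we can construct certificate formulas $C_1,\dots,C_r$, with $r\le6sR$ and the same bound $W$, and an implicit family $\mathcal T$ of subsets of $[r]$, such that:*

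1. *Each $C_a$ has at most $s^{l-1}$ variables, and each variable occurs in at most $R$ of these formulas.*
2. *$C(z)=1$ if and only if some $T\in\mathcal T$ has $C_a(z)=1$ for all $a\in T$.*
3. *A member of $\mathcal T$ of minimum total weight can be found in polynomial time.*

The procedure $\mathrm{Search}_l(C)$ uses only $y^0,\dots,y^l$. It *succeeds* if $C(y^0|_S)=1$, where $S$ is the set it tests. Let $Y$ be its cost when it succeeds, and let $Y=\infty$ otherwise. We use the convention $0\cdot\infty=0$.

Let $Y_a$ be the corresponding quantity for $\mathrm{Search}_{l-1}(C_a)$. For a budget $\theta$, define

$$G_a(y^l)=\mathbb E[\min(1,Y_a/\theta)\mid y^l].$$

This function is smooth by the Markov property. Write $\mu_a$ and $\Delta_a$ for its mean and marginal gains. They can be estimated by simulation, without buying any test.

> **Algorithm 1.** $\mathrm{Search}_l(C)$
>
> 1. If $C(*,\dots,*)=1$, stop.
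> 2. If $l\ge1$, apply Lemma 2. For $j=0,\dots,\lceil2\log_2n\rceil$, run the following phase with $\theta=2^j/n$, $\tau=rk/\theta$, $\psi=\emptyset$, and fresh coins.
>    - **(a) Predict.** For every $a$ and every unobserved $i$, estimate the score $\Delta_a(i\mid\psi)-2\tau c_i(\mu_a(\psi)+\eta)$ to within $\tau c_i\eta$. If some estimate is positive, test a variable with the largest estimate, add its value $y_i^l$ to $\psi$, and repeat. End this step before its cost would exceed $\theta$.
>    - **(b) Choose.** Estimate each $\mu_a(\psi)$ to within $\eta$. Choose $T\in\mathcal T$ minimizing the sum of these estimates.
>    - **(c) Search.** Run $\mathrm{Search}_{l-1}(C_a)$ from scratch for each $a\in T$. End this step before its total cost would exceed $\theta$. If all these runs succeed, stop. Otherwise the phase *fails*.
> 3. Test all variables of $C$.

**Theorem 2.** *Let $C$ have at most $n$ variables. Then $\mathrm{Search}_L(C)$ runs in polynomial time. For every policy $\pi$ reading $y^L$, with success indicator $t=C(y^L|_{E(\pi)})$,*

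$$\mathbb E[tY]\le\alpha\,c(\pi),\qquad\text{where }\alpha=O\big(n^{1/L}\delta^{-2}\log^{L+2}n\big).$$

*Proof sketch.* Lemma 1 shows that step (a) usually ends with no useful test left. By Theorem 1, conditioning on the success of $\pi$ then changes each predicted cost by a constant factor, up to an error proportional to what $\pi$ spends in that part. Step (b) therefore does almost as well as the choice of parts made by $\pi$. This yields

$$\alpha_l=O(\log n)\,(\alpha_{l-1}+sk^2).$$

The branching factor $s$ enters additively, so it does not compound across levels. The full proof is in Appendix B.

## 5. From Search to Evaluation

It remains to compare policies reading $x$ with policies reading $y^L$. For $d\in[1,n]$, a *$d$-normalized subinstance* is obtained by fixing some variables, forbidding tests of some others, and scaling costs, in such a way that all remaining costs lie in $(1/d,1]$. A forbidden variable becomes the constant $*$ in the certificate formula.

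**Definition 2 (Robustness).** Choose either the erasure chain or the odds chains, with gap $\delta$. An instance is *$(d,\delta,\kappa)$-robust* if the following holds in every $d$-normalized subinstance and for both values of $b$. For every policy $\pi$ that reads $x$ and never spends more than $1$, there is a policy $\pi'$ reading $y^L$ with $c(\pi')\le\kappa$ and

$$\Pr(\pi'\text{ finds a }b\text{-certificate})\ge\Pr(\pi\text{ finds a }b\text{-certificate})-\tfrac1{16}.$$

The policy $\pi'$ is used only in the analysis and need not be efficient.

**Theorem 3.** *On $(d,\delta,\kappa)$-robust instances of bounded width, a randomized polynomial-time evaluation policy has expected cost $O(n/d+\kappa\alpha)\cdot\mathrm{OPT}$.*

The proof is in Appendix C. In the applications we take $L=\lceil2/\varepsilon\rceil$, so that $\alpha=O(n^\varepsilon\delta^{-2})$.

## 6. Formulas of Arbitrary Depth

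### 6.1 Bound of Approximation Ratio

**Theorem 4.** *Fix $\varepsilon>0$ and $w$. Formulas of width $w$ have a randomized polynomial-time evaluation policy with ratio $O(n^{2/3+\varepsilon})$. If the function is monotone, the ratio is $O(n^{1/2+\varepsilon})$.*

*Proof.* In a $d$-normalized subinstance, a policy that spends at most $1$ tests fewer than $d$ variables.

For general functions, use the erasure chain with $\delta=1/(16Ld)$. With probability at least $15/16$, none of the variables tested by $\pi$ is erased. The instance is therefore $(d,\delta,1)$-robust. Apply Theorem 3 with $d=\lceil n^{1/3}\rceil$.

For monotone functions, use the odds chain for $b$ with $\delta=1/(8L\lceil\sqrt d\rceil)$. Let $\pi'$ run $\pi$ on $y^L$, interpreting $*$ as $1-b$. If $\pi$ finds a $b$-certificate, its entries equal to $b$ already form one. Hence $\pi'$ succeeds.

The log-odds of each variable have changed by at most $2L\delta$. Two Bernoulli distributions whose log-odds differ by $u$ have relative entropy at most $u^2/8$, because the second derivative of $\ln(1+e^z)$ is at most $1/4$. By the chain rule, the two transcript distributions have relative entropy at most $dL^2\delta^2/2$. Pinsker's inequality bounds their total variation distance by $L\delta\sqrt d/2\le1/16$.

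The instance is again $(d,\delta,1)$-robust. Apply Theorem 3 with $d=\lceil\sqrt n\rceil$. ∎

Monotonicity alone would not be enough.

**Proposition 1.** *Any evaluation algorithm that accesses an arbitrary monotone function only through polynomially many value queries has ratio $\Omega(n/\log n)$. This holds even for unit costs and the uniform distribution.*

### 6.2 Bound for Most Biases

The proof of Theorem 4 uses a small $\delta$ because the best success probability can change sharply with the distribution. It cannot do so at many places. For $\lambda\in\mathbb R$, let $p^\lambda$ be obtained from $p$ by multiplying all odds by $e^\lambda$. If all $p_i$ are equal, this family contains every nondegenerate i.i.d. distribution.

**Theorem 5.** *Let $F$ be monotone and of bounded width. Fix $\varepsilon>0$, and let $B>0$ and $\zeta\in[1/n,1/2]$. There is a randomized polynomial-time policy that, given $p^\lambda$, always spends $O(n^\varepsilon\zeta^{-5}B)$ and has the following property. For all $\lambda$ outside a set of Lebesgue measure at most $\zeta$, its probability of determining $F$ is at least that of the best policy with budget $B$, minus $\zeta$.*

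Proposition 1 and Theorem 5 are proved in Appendix D.

## 7. AND–OR Trees of Nearly Logarithmic Depth

### 7.1 Bound of Robustness

Shallower AND–OR trees tolerate much more thinning, provided that the comparison policy may spend more.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Put $\Lambda=C_0\ln^2n$ and suppose $32\Lambda^h\le n$. With the odds chains, every read-once AND–OR formula of depth $h$ is $(n,\delta,32\Lambda^h)$-robust whenever $\delta\le1/(64L\Lambda^h\ln n)$.*

*Proof sketch.* A policy reading the thinned input can sample a plausible original input. It uses optimal policies on that sample to locate promising children of each OR gate, and then tries to certify those children recursively in the thinned input.

We bound the damage caused by thinning in two ways. It is small at every input, and its mean is small relative to the difficulty of the node. Each gate worsens these bounds by a factor $O(\log^2n)$. The full proof is in Appendix E.

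### 7.2 Bound of Approximation Ratio

**Theorem 6.** *For every fixed $\varepsilon>0$, read-once AND–OR formulas of depth $h$ have a randomized evaluation policy with ratio $O(n^\varepsilon(C\log n)^{6h})$, where $C$ is an absolute constant. Its running time is a polynomial whose degree depends only on $\varepsilon$. In particular, ratio $O(n^\varepsilon)$ is achievable for $h=o(\log n/\log\log n)$.*

*Proof.* If $32\Lambda^h>n$, testing in order of increasing cost suffices. Otherwise, Lemma 3 and Theorem 3 give ratio $O(n^{1/L}\Lambda^{3h}\log^{L+4}n)$. For the last claim, apply this bound with $\varepsilon/2$. ∎

## 8. Related Work

**Comparison with Fujii & Sakaue (2019).** We take from their paper the comparison (1) between a policy and single-step gains weighted by selection probabilities. They apply it to a given objective. Our objective is built from the cost of a recursive algorithm, and thinning is what makes a suitable inequality hold. They do not consider function evaluation.

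**Comparison with Blanc et al. (2021).** They analyze an influence-based greedy policy under the uniform distribution. For error $O(\epsilon)$, its cost is within a factor $\mathrm{Inf}(F)/\epsilon^2$ of the best policy with error $\epsilon$. This gives factors $O(\sqrt n)/\epsilon^2$ for monotone functions and $O(\log n)^{h-1}/\epsilon^2$ for circuits of polynomial size and depth $h$.

Their policy need not find a certificate. If $F$ is almost surely true, it can stop immediately, while finding a proof may still be hard. Proposition 1 shows that their black-box guarantee for monotone functions does not extend to exact evaluation.

**Read-Once Formulas.** Greiner et al. (2006) give exact algorithms for special cases and show that depth-first policies can be far from optimal. Happach et al. (2020) approximate the best non-adaptive policy. Hellerstein et al. (2022) prove a nearly linear adaptivity gap, so that guarantee does not transfer to the adaptive optimum. Ünlüyurt (2025) surveys the area.

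**Influences and Prediction.** The homogeneous case of Theorem 1 is the argument of Schramm & Steif (2010). Greedy splitting on smoothed influences appears in Jones (2016) and Blanc et al. (2020). Optimizing against predictions that a class of competitors cannot improve is the principle behind omniprediction (Gopalan et al., 2022).

**Other Techniques.** Thinning is a form of sprinkling from percolation theory. Bounds on threshold sharpness in terms of decision trees appear in O'Donnell & Servedio (2007), and the relative-entropy argument appears in Dewan & Muirhead (2023). Lemma 3 is an analogue, for search, of the sensitivity bound of Boppana (1997). The doubling analysis follows Im et al. (2016). Proposition 1 uses a hidden-set construction in the style of Svitkina & Fleischer (2011).

## References

- Blanc, G., Gupta, N., Lange, J., and Tan, L.-Y. Universal guarantees for decision tree induction via a higher-order splitting criterion. *NeurIPS*, 2020.
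- Blanc, G., Lange, J., and Tan, L.-Y. Query strategies for priced information, revisited. *SODA*, 2021.
- Boppana, R. The average sensitivity of bounded-depth circuits. *Inf. Process. Lett.*, 1997.
- Boros, E. and Ünlüyurt, T. Sequential testing of series-parallel systems of small depth. In *Computing Tools for Modeling, Optimization and Simulation*, 2000.
- Deshpande, A., Hellerstein, L., and Kletenik, D. Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. *SODA*, 2014.
- Dewan, V. and Muirhead, S. Upper bounds on the one-arm exponent for dependent percolation models. *Probab. Theory Relat. Fields*, 2023.
- Fujii, K. and Sakaue, S. Beyond adaptive submodularity: Approximation guarantees of greedy policy with adaptive submodularity ratio. *ICML*, 2019.
- Golovin, D. and Krause, A. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 2011.
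- Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V., and Wieder, U. Omnipredictors. *ITCS*, 2022.
- Greiner, R., Hayward, R., Jankowska, M., and Molloy, M. Finding optimal satisficing strategies for and-or trees. *Artif. Intell.*, 2006.
-appach, F., Hellerstein, L., and Lidbetter, T. A general framework for approximating min sum ordering problems. arXiv:2004.05954, 2020.
- Hellerstein, L., Kletenik, D., Liu, N., and Witter, R. T. Adaptivity gaps for the stochastic Boolean function evaluation problem. arXiv:2208.03810, 2022.
- Im, S., Nagarajan, V., and van der Zwaan, R. Minimum latency submodular cover. *ACM Trans. Algorithms*, 2016.
- Jones, C. A noisy-influence regularity lemma for Boolean functions. Preprint, 2016.
- Kaplan, H., Kushilevitz, E., and Mansour, Y. Learning with attribute costs. *STOC*, 2005.
- O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
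- O'Donnell, R. and Servedio, R. Learning monotone decision trees in polynomial time. *SIAM J. Comput.*, 2007.
- Schramm, O. and Steif, J. Quantitative noise sensitivity and exceptional times for percolation. *Ann. of Math.*, 2010.
- Svitkina, Z. and Fleischer, L. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 2011.
- Ünlüyurt, T. Sequential testing problem: A follow-up review. arXiv:2511.15742, 2025.

# Appendices

## A. Proofs for the Ratio Inequality

We use the orthogonal decomposition on a finite product space (O'Donnell, 2014, Section 8.3). Every function has a unique expansion $G=\sum_SG_S$ in which $G_S$ depends only on the coordinates in $S$ and has mean zero in each of them. The terms are orthogonal, and

$$\mathbb E\operatorname{Var}_iG=\sum_{S\ni i}\|G_S\|_2^2.$$

The map $g\mapsto G$ is a tensor product of one-coordinate conditional expectations. Each factor fixes constants, and maps mean-zero functions to mean-zero functions with operator norm at most $\sqrt{1-\delta}$. Thus $\|G_S\|_2^2\le(1-\delta)^{|S|}\|g_S\|_2^2$. Since $\|g\|_2^2\le\mathbb Eg=\mu$ and $j(1-\delta)^j\le1/\delta$, we obtain

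$$I\le\mu/\delta,\qquad \sum_{|S|>k}\|G_S\|_2^2\le(1-\delta)^k\mu. \tag{2}$$

The restriction of $G$ by $\psi$ is again smooth: average $g$ over the coordinates in $\operatorname{dom}\psi$, conditionally on $\psi$. So (2) holds at every $\psi$.

*Proof of Theorem 1.* By restriction, we may assume $\psi=\emptyset$. For $j\ge1$, let $H_j=\sum_{|S|=j}G_S$.

Fix the observations of $\pi$, and expand $H_j$ as a function of the untested coordinates. Its constant term is $\mathbb E[H_j\mid\Psi_\pi]$. Its terms of degree $j$ are exactly the $G_S$ with $|S|=j$ and $S\cap E(\pi)=\emptyset$, because all other terms lose a coordinate. Averaging its squared norm over the observations gives

$$\|H_j\|_2^2\ge\|\mathbb E[H_j\mid\Psi_\pi]\|_2^2+\sum_{|S|=j}\Pr(S\cap E(\pi)=\emptyset)\|G_S\|_2^2.$$

A union bound now yields

$$\|\mathbb E[H_j\mid\Psi_\pi]\|_2^2\le\sum_i\Pr(i\in E(\pi))\sum_{S\ni i,\ |S|=j}\|G_S\|_2^2.$$

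Combine the degrees $1,\dots,k$ by Cauchy–Schwarz, and bound the remaining degrees by (2). The inequality $\|u+v\|_2^2\le2\|u\|_2^2+2\|v\|_2^2$ completes the proof. ∎

*Proof of Lemma 1.* Let $Z_j$ be the sum of the first $j$ terms, and define

$$N_j=e^{\delta Z_j/2}\big(\mu(\psi_j)+\eta+\delta I(\psi_j)\big).$$

Condition on the history and on the next variable $i$. Put $u=\delta\Delta(i\mid\psi_j)/(\mu(\psi_j)+\eta)$. The expression in parentheses decreases in expectation by $u(\mu(\psi_j)+\eta)$. By (2), this is at least a fraction $u/2$ of its current value. So the conditional mean of $N_{j+1}$ is at most

$$N_je^{u/2}(1-u/2)\le N_j.$$

We have $N_0\le3$ and $N_j\ge\eta e^{\delta Z_j/2}$. By Markov's inequality, the final sum exceeds $k$ with probability at most $3e^{-\delta k/2}/\eta\le3n^{-3}\le\eta$. ∎

## B. Proofs for the Recursive Greedy Algorithm

### B.1 Proof for the Decomposition

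*Proof of Lemma 2.* Put $m=s^{l-1}$. Call a node *heavy* if it has more than $m$ variables below it, and *light* otherwise. If the root is light, take $C_1=C$.

Otherwise, the heavy nodes form a subtree with fewer than $s$ leaves. Call a heavy node a *junction* if it has zero or two heavy children. There are fewer than $2s$ junctions. The other heavy nodes form fewer than $2s$ maximal paths, and each of these nodes has one light child.

Cut each path greedily into segments whose attached light subtrees contain at most $m$ variables in total. Two consecutive segments together contain more than $m$ variables. Hence there are at most $4s$ segments. Our *parts* are these segments and the subtrees rooted at light children of junctions. There are at most $6s$ parts, and they partition the variables.

For each segment and each pair of states $(q,q')$, create a formula as follows. Replace the heavy child below the segment by the constant $q$, and accept if the value at the top is at least $q'$. For each remaining part and each state $q'$, create the formula that accepts if its root value is at least $q'$. This gives Property 1.

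Now label the top of every part, and every junction, by a state. Call the labeling *valid* if the root label is accepted and each junction's label is at most its gate applied to its children's labels. A valid labeling selects one formula from each part. Let $\mathcal T$ consist of these selections.

If $C(z)=1$, the true node values give a valid labeling whose selected formulas all accept. Conversely, if all selected formulas accept, monotonicity shows by induction that each true value is at least its label. This proves Property 2. Dynamic programming over the labels gives Property 3. ∎

### B.2 Proof for the Search Guarantee

*Proof of Theorem 2.* We show by induction that $\mathbb E[tY]\le\alpha_lc(\pi)$ for $\mathrm{Search}_l$ and all policies reading $y^l$. By averaging, it suffices to treat deterministic policies.

If $\pi$ tests nothing, then either $t=0$ or the algorithm stops in step 1. We may therefore assume $c(\pi)\ge1/n$. At level zero there is at most one variable, so $\alpha_0=1$ works.

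Let $l\ge1$ and fix a phase with budget $\theta$. We regard it as a separate procedure, so its outcome is defined whether or not it is reached.

**Step 1: the greedy policy finishes.** Choose sample sizes so that all estimates in the phase are accurate with probability at least $1-\eta$. Consider step (a) without its cost limit. When the estimates are accurate, every variable that it tests satisfies

$$\Delta_a(i\mid\psi)\ge\tau c_i(\mu_a(\psi)+\eta)$$

for some $a$. Apply Lemma 1 to each of the $r$ functions. Except with total probability $(r+1)\eta$, the estimates are accurate and the cost is at most $rk/\tau=\theta$. In that case the limit has no effect.

Let $\mathcal E$ be the event that the estimates in step (b) are accurate and the final $\psi$ satisfies

$$\Delta_a(i\mid\psi)\le3\tau c_i(\mu_a(\psi)+\eta)\quad\text{for all }a\text{ and all unobserved }i. \tag{3}$$

We have shown that $\Pr(\mathcal E^c)\le2r\eta$.

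**Step 2: the predictions remain valid against $\pi$.** Condition on the observations and coins of steps (a) and (b), and write $\mathbb E'$ for the conditional expectation. This conditioning fixes $T$ and determines whether $\mathcal E$ holds. The unobserved coordinates of $y^l$ keep their product distribution.

Let $b_a$ be the conditional expected cost that $\pi$ spends on the variables of $C_a$. Note that $\Delta_a$ vanishes outside these variables, and that $(1-\delta)^k\le\eta$. On $\mathcal E$, Theorem 1 and (3) bound the variance of $G_a$ explained by $\pi$ by

$$(\mu_a+\eta)(6k\tau b_a+2\eta).$$

Let $u\in\{0,1\}$ be any function of the observations of $\pi$. Cauchy–Schwarz and the arithmetic–geometric mean inequality give

$$
\begin{aligned}
\big|\mathbb E'[uG_a]-\mu_a\mathbb E'u\big|
&\le\sqrt{(\mu_a+\eta)\,\mathbb E'u\;(6k\tau b_a+2\eta)}\\
&\le\tfrac12\mu_a\mathbb E'u+3k\tau b_a+2\eta.
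\end{aligned}\tag{4}
$$

**Step 3: compare the chosen parts.** Put $t_a=C_a(y^l|_{E(\pi)})$. When $t=1$, some $T^*\in\mathcal T$ has $t_a=1$ for all $a\in T^*$. On $\mathcal E$, the choice of $T$ therefore ensures

$$t\sum_{a\in T}\mu_a\le\sum_at_a\mu_a+r\eta. \tag{5}$$

If the phase fails, then $\sum_{a\in T}\min(1,Y_a/\theta)\ge1$. Both $t$ and $T$ depend on the input only through $y^l$, and step (c) uses fresh coins. On $\mathcal E$, we apply (4) with $u=t$, then (5), and then (4) with $u=t_a$:

$$
\begin{aligned}
\mathbb E'[t\mathbf 1_{\mathrm{fail}}]
&\le\sum_{a\in T}\mathbb E'[tG_a]\\
&\le\tfrac32\sum_a\mu_a\mathbb E't_a+3k\tau\sum_ab_a+\tfrac72r\eta\\
&\le3\sum_a\mathbb E'[t_aG_a]+12k\tau\sum_ab_a+10r\eta.
\end{aligned}\tag{6}
$$

**Step 4: apply the induction hypothesis.** We can view $\pi$ as a randomized policy for $C_a$ that reads $y^{l-1}$. It generates the last thinning step, and all variables outside $C_a$, with its own coins. Since $y^{l-1}\ge y^l$, this policy succeeds whenever $t_a=1$. Hence

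$$\mathbb E[t_aG_a]\le\mathbb E[t_aY_a]/\theta\le\alpha_{l-1}\mathbb E[b_a]/\theta.$$

Lemma 2 gives $\sum_a\mathbb E[b_a]\le Rc(\pi)$. Average (6) and add $\Pr(\mathcal E^c)$. Since $c(\pi)/\theta\ge\eta/2$ and $k^2\ge24$, we can absorb the additive term $12r\eta$ and obtain

$$\Pr(t=1\text{ and the phase fails})\le R(3\alpha_{l-1}+13rk^2)\,\frac{c(\pi)}\theta. \tag{7}$$

**Step 5: sum over phases.** Phase $j$ costs at most $2\theta_j$, where $\theta_j=2^j/n$. The final step of the algorithm costs at most the last value of $\theta_j$, and it succeeds when $t=1$. So, when $t=1$,

$$Y\le\frac2n+\sum_j4\theta_j\mathbf 1\{\text{phase }j\text{ fails}\}.$$

By (7), we may take

$$\alpha_l=2+4R(2\log_2n+2)(3\alpha_{l-1}+13rk^2).$$

Since $r=O(s)$, this gives $\alpha_L=O(sk^2\log^Ln)$, as claimed.

**Running time.** To obtain an unbiased $[0,1]$-valued sample of $G_a(y)$, sample the lower levels given $y^l=y$ and simulate $\mathrm{Search}_{l-1}(C_a)$. Also,

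$$\Delta_a(i\mid\psi)=\tfrac12\mathbb E[(G_a(y)-G_a(y'))^2\mid\psi],$$

where $y'$ is $y$ with coordinate $i$ resampled. Multiplying two conditionally independent estimates of this difference gives a bounded unbiased estimator of its square.

All required accuracies are $\Omega(n^{-4})$, so polynomially many samples suffice by Hoeffding's inequality. Each level thus makes polynomially many calls to the level below, and there are constantly many levels. ∎

## C. Proof for the Evaluation Policy

*Proof of Theorem 3.* We may assume that $F$ is nonconstant. Let $B_j=2^j\min_ic_i$. For $j=0,1,\dots$, do the following on the instance restricted by all earlier observations, until $F$ is determined.

1. Test every variable of cost at most $B_j/d$.
2. Forbid variables of cost greater than $B_j$, and divide all costs by $B_j$.
3. For each $b\in\{0,1\}$, run $\mathrm{Search}_L$ on the formula recognizing $b$-certificates, with fresh randomness and cost limit $16\kappa\alpha$.

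Round $j$ costs at most $AB_j$, where $A=n/d+32\kappa\alpha$. Once $B_j\ge d\max_ic_i$, all variables are tested. The policy therefore always finds a certificate within polynomially many rounds.

Let $X$ be the random cost of an optimal evaluation policy. Condition on all observations through step 1 of round $j$, and truncate the optimal policy before its cost exceeds $B_j$. For each $b$, robustness provides a policy $\pi'$ that loses at most $1/16$ in the probability of finding a $b$-certificate. By Theorem 2 and Markov's inequality, our limited search loses at most another $1/16$.

The two searches succeed on disjoint events. Hence round $j$ fails with conditional probability at most the conditional probability of $X>B_j$, plus $1/4$.

Let $a_j$ be the probability that $F$ is undetermined after round $j$. Then

$$a_j\le\Pr(X>B_j)+a_{j-1}/4,\qquad a_{-1}=1=\Pr(X>B_{-1}).$$

The finite sum $S=\sum_{j\ge-1}B_ja_j$ therefore satisfies

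$$S\le\sum_{j\ge-1}B_j\Pr(X>B_j)+S/2\le2\,\mathrm{OPT}+S/2.$$

Our expected cost is at most $\sum_{j\ge0}AB_ja_{j-1}=2AS\le8A\cdot\mathrm{OPT}$. ∎

## D. Proofs for Formulas of Arbitrary Depth

*Proof of Proposition 1.* Let $F_0(x)=1$ when $x$ has at least $n/100$ ones. Choose a uniformly random set $S$ of size $m=\lceil K\ln n\rceil$, where $K\ge8$ is a constant. Let $F_S(x)=1$ when $F_0(x)=1$ or at least $m/4$ coordinates in $S$ are one.

Testing $S$ first shows that $\mathrm{OPT}(F_S)\le m+ne^{-m/8}=O(\log n)$.

A fixed value query distinguishes $F_S$ from $F_0$ with probability at most $2^m100^{-m/4}\le0.64^m$. Take $K$ large enough for the algorithm's query bound. With probability at least $1/2$, the algorithm then behaves identically on the two functions. Every certificate of $F_0$ has at least $n/100$ entries. So for some $S$, the expected cost on $F_S$ is at least $n/200$. ∎

*Proof of Theorem 5.* Let $S_b(\lambda)$ be the largest probability of finding a $b$-certificate within budget $B$ under $p^\lambda$. A policy can thin its input, so $S_1$ is nondecreasing and $S_0$ is nonincreasing. No policy with budget $B$ determines $F$ with probability greater than $S_0(\lambda)+S_1(\lambda)$.

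Use the odds chains with $\delta=\zeta^2/(16L)$, and put $u=-L\ln(1-\delta)\le\zeta^2/8$. Since $S_1$ is monotone with values in $[0,1]$,

$$\int_{\mathbb R}\big(S_1(\lambda)-S_1(\lambda-u)\big)\,d\lambda\le u.$$

The integrand exceeds $\zeta/4$ on a set of measure at most $\zeta/2$. The same holds for $S_0(\lambda)-S_0(\lambda+u)$. Exclude both sets.

Forbid variables costing more than $B$, raise costs below $B/n$ to $B/n$, and divide all costs by $B$. Every policy that had budget $B$ now costs at most $2$. For each $b$, some such policy reading $y^L$ succeeds with probability at least $S_b(\lambda)-\zeta/4$.

Run both searches with cost limit $8\alpha/\zeta$. By Theorem 2, each loses at most another $\zeta/4$. Their total success probability is at least $S_0(\lambda)+S_1(\lambda)-\zeta$. Their total cost is at most $16\alpha B/\zeta=O(n^\varepsilon\zeta^{-5}B)$. ∎

## E. Proof for AND–OR Trees

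We prove Lemma 3. By duality, it suffices to take $b=1$. Set the forbidden variables to zero and simplify the formula. If it becomes constant, there is nothing to prove. Otherwise every subformula is nonconstant, and all costs lie in $[1/n,1]$.

Write $y=y^L$, identifying $*$ with $0$. The odds have been multiplied by $\rho=(1-\delta)^L\ge1/2$, so

$$\Pr(y_i=0\mid x_i=1)=\frac{(1-p_i)(1-\rho)}{\rho p_i+1-p_i}\le\beta_0(1-p_i),\qquad \beta_0=\frac1{32\Lambda^h\ln n}. \tag{8}$$

An *ordinary policy* reads $x$ and seeks a $1$-certificate in $x$. A *repair policy* sees both $x_i$ and $y_i$ when it tests $i$, and seeks a $1$-certificate in $y$. A policy reading only $y$ can simulate a repair policy by sampling $x_i$ given $y_i$. It therefore suffices to construct a good repair policy.

### E.1 The Difficulty of a Node

For a node $v$ and $a>0$, define

$$q_v(a)=\min_\pi\{\Pr(\pi\text{ fails to certify }v)+c(\pi)/a\},$$

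where $\pi$ ranges over ordinary policies. Then $q_v(a)\le1$ is nonincreasing in $a$, and $aq_v(a)$ is nondecreasing. A deterministic policy either tests nothing and fails, or costs at least $1/n$. So $q_v(a)\ge n^{-2}$ for $a\le n$.

**Lemma 4.** *Let $j$ range over the children of $v$. Then*

$$q_v(a)\ge\prod_jq_j(a)\quad\text{at an OR gate},$$

$$q_v(a)\ge1-\exp\Big(-\tfrac14\sum_jq_j(a)\Big)\quad\text{at an AND gate}.$$

*Proof.* Consider an OR gate, and track the children's values $q_j(a)$ in the restricted instance as a policy runs. Testing $i$ changes only one of them. By optimality, its expected decrease is at most $c_i/a$. The other factors are at most one, so the same bound holds for the product. At termination, the product is at most the indicator of failure. This proves the first inequality.

At an AND gate, let $V_j$ be the maximum of $\mathbb E[te^{-X/a}]$ over policies for child $j$, where $t$ indicates success and $X$ is the cost. Track these values in the restricted instance. By optimality, their product times $e^{-(\text{cost so far})/a}$ is a supermartingale. Thus every policy for $v$ has $\mathbb E[te^{-X/a}]\le\prod_jV_j$. Since $1-te^{-X/a}\le1-t+X/a$, we obtain

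$$q_v(a)\ge1-\prod_jV_j.$$

Finally, truncate a policy attaining $V_j$ before its cost exceeds $a$. If the original run succeeds with $X\le a$, its contribution to the objective defining $q_j(a)$ is $X/a\le2(1-e^{-X/a})$. Otherwise its contribution is at most $2$, while $1-te^{-X/a}\ge1/2$. Hence $q_j(a)\le4(1-V_j)$, which gives the second inequality. ∎

### E.2 The Induction

We construct a repair policy $\sigma_v$ for each node. Let $Y_v$ be its cost, or $\infty$ if it fails. Put

$$\ell_{v,\theta}(x)=\mathbb E[\min(1,Y_v/\theta)\mid x].$$

We say that $\sigma_v$ has *parameters $(A,\beta)$* if, for every $\theta\in(0,n]$, there is a function $D_{v,\theta}$ of the coordinates of $x$ below $v$ such that

$$0\le D_{v,\theta}\le\beta,\qquad \mathbb ED_{v,\theta}\le\beta\,q_v(\theta/A), \tag{9}$$

and every ordinary policy $\pi$ for $v$, with success indicator $t$, satisfies

$$\mathbb E[t(\ell_{v,\theta}-D_{v,\theta})^+]\le A\,c(\pi)/\theta. \tag{10}$$

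The function $D$ is the damage caused by thinning. Increasing $A$ or $\beta$ preserves these conditions.

We show that a node of height $m\le h$ has parameters $(\Lambda^m,\Lambda^m\beta_0)$. In particular, throughout the induction we have $A\ge1$ and $\beta\le1/(32\ln n)$.

It suffices to verify (10) for deterministic policies that test at least one variable. For such a policy, $c(\pi)\ge1/n$, and so $n^{-4}\le Ac(\pi)/\theta$. A policy for $v$ induces a randomized policy for each child $j$, by sampling the variables outside that child. We write $t_j$ and $b_j$ for its success indicator and expected cost. Thus $\sum_jb_j=c(\pi)$.

**Leaves.** Test the variable, and set $D=\beta_0(1-p_i)$. Condition (9) holds because $q_v\ge1-p_i$. When $x_i=1$, (8) gives $\ell-D\le c_i/\theta$. Thus (10) holds with $A=1$.

Now suppose that every child has parameters $(A,\beta)$. When $\theta$ is fixed, we write $\ell_j$ and $D_j$ for $\ell_{j,\theta}$ and $D_{j,\theta}$.

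### E.3 AND Gates

Let $\sigma_v$ run all the policies $\sigma_j$ in turn. Then $\ell_v\le\sum_j\ell_j$. Put $a=\theta/A$ and $S=\sum_jq_j(a)$.

If $S>16\ln n$, Lemma 4 gives $q_v(a)\ge1-n^{-4}$. Hence

$$\mathbb Et\le c(\pi)/a+n^{-4}\le2Ac(\pi)/\theta,$$

and we can take $D_v=0$.

If $S\le16\ln n$, take $D_v=\min(\sum_jD_j,\,32\beta\ln n)$. Lemma 4 and the inequality $1-e^{-u}\ge u/(1+u)$ give

$$\mathbb ED_v\le\beta S\le\beta(4+16\ln n)q_v(a).$$

The variables $D_j/\beta$ are independent and lie in $[0,1]$. Therefore

$$\Pr\Big(\sum_jD_j>32\beta\ln n\Big)\le e^{(e-1)S}n^{-32}\le n^{-4}.$$

Outside this event, $(\ell_v-D_v)^+\le\sum_j(\ell_j-D_j)^+$. Since $t\le t_j$ for every $j$, the left side of (10) is at most $Ac(\pi)/\theta+n^{-4}$.

In both cases, $\sigma_v$ has parameters $(2A,O(\beta\log n))$.

### E.4 OR Gates

We first construct one phase, with a parameter $\theta\le n$. Put $a=\theta/(8A)$. Let $\gamma_j$ be a deterministic ordinary policy attaining $q_j(a)$. Let $\Gamma_j$ be its success event, and put $g_j=\Pr(\Gamma_j)$. Optimality gives

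$$c(\gamma_j)\le ag_j,\qquad \Pr(t_j=1,\ \Gamma_j^c)\le b_j/a. \tag{11}$$

The first inequality compares $\gamma_j$ with doing nothing. The second compares it with the policy that runs the induced policy of $\pi$ whenever $\gamma_j$ fails. Also, from every state that it reaches, $\gamma_j$ has expected remaining cost at most $a$. Otherwise, stopping there would be better.

The phase makes one attempt on each child, in a fixed order, and stops at the first success. Attempt $j$ runs $\gamma_j$. If that succeeds, it runs $\sigma_j$ with cost limit $\theta$.

**Failure probability.** Call child $j$ *good* at $x$ if $\Gamma_j$ holds and $\ell_j\le1/2$. Define

$$(u_j,z_j)=\begin{cases}\big((\ell_j-D_j)^+,\ \min(\ell_j,D_j)\big)&\text{if }j\text{ is good},\\(1,0)&\text{otherwise}.\end{cases}$$

Given $x$, the attempts are independent, and attempt $j$ fails with probability at most $u_j+z_j$. So all attempts fail with probability at most $\prod_ju_j+D'_\theta$, where

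$$D'_\theta=\prod_j(u_j+z_j)-\prod_ju_j.$$

Since $D_j\le1/4$, we have

$$u_j\le\mathbf 1_{\Gamma_j^c}+4\cdot\mathbf 1_{\Gamma_j}(\ell_j-D_j)^+. \tag{12}$$

At an OR gate, $t\le\sum_jt_j$. Thus (10), (11) and (12) give

$$\mathbb E\Big[t\prod_ju_j\Big]\le\sum_j\mathbb E[t_ju_j]\le12Ac(\pi)/\theta. \tag{13}$$

**Size of the damage.** If $N$ children are good, telescoping the products gives

$$0\le D'_\theta\le\beta N2^{-(N-1)}\le\beta. \tag{14}$$

To bound the mean, put $r_j=1-g_j+c(\gamma_j)/(2a)$. Applying (10) to $\gamma_j$ and using (12) shows that $\mathbb Eu_j\le r_j$. Moreover,

$$q_j(a)/2\le r_j\le q_j(a),\qquad r_j\le1-g_j/2.$$

Condition (9) then yields

$$\mathbb Ez_j\le\beta\min(g_j,q_j(a))\le2\beta\min(1-r_j,r_j)\le4\beta r_j(1-r_j).$$

Put $P=\prod_jr_j$ and $q=q_v(a)$. Lemma 4 gives $0<P\le q$. The expression $D'_\theta$ is a multilinear polynomial in the $u_j$ and $z_j$ with nonnegative coefficients, and different children are independent. Using $\sum_j(1-r_j)\le\ln(1/P)$, we obtain

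$$\mathbb ED'_\theta\le P\Big(\prod_j\big(1+4\beta(1-r_j)\big)-1\Big)\le P^{1-4\beta}-P\le4\beta P^{1-4\beta}\ln(1/P).$$

Write $P=q\xi$ with $0<\xi\le1$. We have $\xi^{1-4\beta}\ln(1/\xi)\le1$ and $q^{-4\beta}\le n^{8\beta}\le e$. Therefore

$$\mathbb ED'_\theta\le4e\beta(2\ln n+1)\,q_v\big(\theta/(8A)\big). \tag{15}$$

**Cost of a phase.** Attempt $j$ has expected cost at most $(a+\theta)g_j\le2\theta g_j$. It succeeds with probability at least $1-r_j-\beta g_j\ge g_j/4$. So from the start of any attempt, the expected remaining cost of the phase is at most $8\theta$. From any intermediate state it is at most $10\theta$.

A single test in the phase costs at most $\theta$. Repeated use of Markov's inequality shows that the phase costs more than $21m\theta$ with probability at most $2^{-m}$.

Limit the phase to cost $M\theta$, where $M=21\lceil4\log_2n\rceil$. Let $f_\theta(x)$ be its resulting failure probability given $x$. The limit takes effect with probability at most $n^{-4}$, so (13) gives

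$$\mathbb E[t(f_\theta-D'_\theta)^+]\le13Ac(\pi)/\theta. \tag{16}$$

**Combining phases.** Let $\sigma_v$ run the phases $\theta_i=2^i/n\le n$ in increasing order, each from scratch, until one succeeds. We verify (9) and (10) for an arbitrary $\theta\le n$.

If $\theta<2M/n$, then $1\le2Mc(\pi)/\theta$, and $D_{v,\theta}=0$ suffices.

Otherwise, let $J$ be the largest index with $2M\theta_J\le\theta$. Then $\theta<4M\theta_J$. The phases through $i$ cost less than $2M\theta_i$ in total. Considering the first successful phase gives

$$\ell_{v,\theta}\le\frac{2M}{n\theta}+\sum_{i\le J}\frac{4M\theta_i}{\theta}f_{\theta_i}.$$

Define

$$D_{v,\theta}=\sum_{i\le J}\frac{4M\theta_i}{\theta}D'_{\theta_i}.$$

The weights sum to at most $4$, so (14) gives $D_{v,\theta}\le4\beta$. The two monotonicity properties of $q_v$ give

$$\frac{4M\theta_i}{\theta}\,q_v\Big(\frac{\theta_i}{8A}\Big)\le2q_v\Big(\frac{\theta_J}{8A}\Big)\le2q_v\Big(\frac{\theta}{32MA}\Big).$$

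There are $O(\log n)$ terms. Hence (15) implies

$$\mathbb ED_{v,\theta}\le O(\beta\log^2n)\,q_v\big(\theta/(32MA)\big).$$

Finally, (16) implies

$$\mathbb E[t(\ell_{v,\theta}-D_{v,\theta})^+]\le\big(2M+52M(J+1)A\big)\frac{c(\pi)}\theta.$$

Thus $\sigma_v$ has parameters $(O(A\log^2n),O(\beta\log^2n))$, with absolute implied constants. A sufficiently large $C_0$ completes the induction.

### E.5 Conclusion of the Proof

At the root, $A=\Lambda^h$ and $\beta\le1/32$. Take $\theta=32\Lambda^h\le n$. For every ordinary policy with $c(\pi)\le1$, conditions (9) and (10) give

$$\Pr(t=1,\ Y_{\mathrm{root}}>\theta)\le\mathbb E[t\,\ell_{\mathrm{root},\theta}]\le\beta+A/\theta\le\tfrac1{16}.$$

The repair policy at the root, limited to cost $32\Lambda^h$, is therefore the policy required by Definition 2. This proves Lemma 3. ∎
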